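\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate]{label=$\roman*)$}

\newcommand\A{\mathbb A}
\newcommand\F{\mathbb F}
\newcommand\CH{{\mathcal H}}
\newcommand\CW{{\mathcal W}}
\newcommand\scrB{{\mathscr B}}
\newcommand\scrH{{\mathscr H}}
\newcommand\scrP{{\mathscr P}}
\newcommand\scrT{{\mathscr T}}
\newcommand\scrZ{{\mathscr Z}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Prob}{Prob}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{main}[theorem]{Theorem (Main)}
\newtheorem{corol-main}[theorem]{Corollary (Main)}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}[theorem]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof-claim}{\noindent\textbf{Proof of the Claim.} }{\ \rule{0.5em}{0.5em}\medskip}
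\numberwithin{equation}{section}

\begin{document}

\title[Erzeugungsgrad and the number of cells]{Erzeugungsgrad, Zero-Patterns and VC-Dimension: sharp bounds for the number of cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pardo and Sebasti\'an, extending a theorem of Heintz, used the Erzeugungsgrad to bound the number of cells that a family of constructible sets determines in a constructible set of dimension $n$. We prove a stronger bound, which is new even for the zero-patterns of $m$ polynomials of degree $\delta$ in $n$ variables. In that case the bounds of Jeronimo--Sabia and R\'onyai--Babai--Ganapathy have leading term $\delta^n m^n/n!$. We show that, for $\delta\geq 5$ and $m\to\infty$, the maximum lies asymptotically between $(\delta^n+n-\ln(n+1))\,m^n/(n+1)!$ and $(\delta^n+n)\,m^n/(n+1)!$. We also determine the maximum number of cells up to a factor $O(1)^n$ for all $m\geq n$ and all degrees. As a consequence, we find the largest VC-dimension of a constructible family with an $n$-dimensional parameter space up to an additive term $O(n)$. All results hold in every characteristic.
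\end{abstract}

\maketitle

\section{Introduction}

The question studied in these pages goes back to the work of J. Heintz on quantifier elimination: \emph{into how many non-empty cells can a finite family of constructible sets cut a variety?} In \cite{Heintz83}, Heintz proved that $m$ polynomials of degree at most $\delta$ in $n$ variables determine at most $(1+m\delta)^n$ cells, nowadays also called zero-patterns. He also introduced the \emph{Erzeugungsgrad} $\grad(\CH)$ of a family $\CH$. L. M. Pardo and D. Sebasti\'an returned to this notion in \cite{PS25}, equipped with the degree $\deg_{\rm lci}$ of \cite{PS22}. Their main theorem asserts that the set $\scrZ(\CH,C)$ of non-empty $\CH$-cells in a constructible set $C$ satisfies
\begin{equation}\label{PS:eqn}
\sharp(\scrZ(\CH,C))\leq \deg_{\rm lci}(C)\,(1+\grad(\CH))^{\dim(C)},
\end{equation}
and that the same quantity bounds the degree of the Boolean algebra generated by $\CH$ in $C$. From this they derive a relation between VC-dimension and Krull dimension.

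For hypersurfaces, better bounds than \eqref{PS:eqn} are known. Let $Z_K(n,m,\delta)$ be the largest number of zero-patterns of $m$ polynomials of degree at most $\delta$ in $n$ variables over an algebraically closed field $K$. L. R\'onyai, L. Babai and M. K. Ganapathy \cite{RBG} proved that $Z_K(n,m,\delta)\leq\binom{m\delta}{n}$ for $\delta\geq2$ and $m\geq n$. They also showed that this is optimal within a factor $(7.25)^n$ when $m\geq n\delta$. G. Jeronimo and J. Sabia \cite{JS} proved the case $C=\A^n(K)$ of the inequality
\begin{equation}\label{JS:eqn}
\sharp(\scrZ(\CH,C))\leq \deg(C)\sum_{j=0}^n\binom mj\delta^j
\end{equation}
(see also Theorem 5.2 of \cite{BPR}). S. Basu and L. Parida \cite[Theorem 1]{BP} established it for every variety $C$ of dimension $n$. These are the best bounds known to us. The analogous problem for connected components of real sign conditions was solved asymptotically in \cite{BPR}.

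The right hand side of \eqref{JS:eqn} also bounds the sum of the degrees of the closures of the cells, and for that sum it is attained \cite[Remark 5]{BP}. Hence no argument that bounds the number of cells by their total degree can go further. We keep Heintz's induction on the dimension, but we use the fact that distinct cells have distinct \emph{patterns}. Few patterns can be close to the generic pattern in Hamming distance, and a pattern at distance $u$ is counted $u$ times by the induction. This observation saves a factor of order $n+1$ when $m$ is large, and a factor $\Omega(\log\delta)^n$ in the range that governs the VC-dimension. We then give constructions showing that very little remains to be saved.

\subsection{Summary of the results}

The notation is recalled in Section \ref{basic:sec}. We write $\log$ for the logarithm in base $2$, $[m]:=\{1,\ldots,m\}$ and $\Phi_n(m):=\sum_{j=0}^n\binom mj$. The degree $\deg_z(C)$ of the Zariski closure of $C$ never exceeds $\deg_{\rm lci}(C)$. Our first statement strengthens all the claims of the main theorem of \cite{PS25}.

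\begin{main}[{\bf Erzeugungsgrad and number of cells}]\label{A:teor}
Let $C\subseteq\A^N(K)$ be a constructible set of dimension $n$ and let $\CH=(H_1,\ldots,H_m)$ be a list of constructible subsets of $\A^N(K)$. Let $\delta_1,\ldots,\delta_m$ be positive integers with $\grad(H_i)\leq\delta_i$. Then:
\begin{enumerate}
\item We have
\[
\sharp(\scrZ(\CH,C))\leq\deg_z(C)\sum_{I\subseteq[m],\ \sharp(I)\leq n}\ \int_0^1\prod_{i\in I}\bigl(1+t(\delta_i-1)\bigr)\,dt .
\]
In particular, if all the $\delta_i$ are equal to $\delta$,
\begin{equation}\label{A:eqn}
\sharp(\scrZ(\CH,C))\leq\deg_z(C)\sum_{j=0}^n\binom mj\frac{1+\delta+\cdots+\delta^j}{j+1}.
\end{equation}
\item $\log\sharp(\scrB(\CH,C))=\sharp(\scrZ(\CH,C))\leq\deg_z(C)\,\Phi_n(\grad(\CH))$.
\item Both $\deg_z(\scrB(\CH,C))$ and the cardinality of any finite set in $\scrB(\CH,C)$ are at most $\deg_{\rm lci}(C)\,\Phi_n(\grad(\CH))$.
\end{enumerate}
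\end{main}

The substance is in Claim $i)$, which is strictly better than \eqref{JS:eqn} whenever $\delta\geq2$ and $m,n\geq 1$. Claims $ii)$ and $iii)$ replace $(1+g)^n$ by the smaller number $\Phi_n(g)$, which is attained by $g$ hyperplanes in general position in $\A^n(K)$. Those two claims are within reach of the method of \cite{JS,BPR,BP}, and we include them to complete the comparison with \cite{PS25}.

The next statement shows that the denominator $j+1$ in \eqref{A:eqn} is the right one.

\begin{main}[{\bf The leading term}]\label{B:teor}
Fix $n\geq1$ and $\delta\geq5$. As $m\to\infty$,
\[
\bigl(\delta^n+n-\ln(n+1)-o(1)\bigr)\frac{m^n}{(n+1)!}\ \leq\ Z_K(n,m,\delta)\ \leq\ \bigl(\delta^n+n+o(1)\bigr)\frac{m^n}{(n+1)!}.
\]
The lower bound holds for all $\delta\geq2$. Moreover, if $n$ is fixed, $\delta\to\infty$ and $m/\delta^n\to\infty$, then
\[
Z_K(n,m,\delta)\sim\frac{(m\delta)^n}{(n+1)!}.
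\]
\end{main}

Thus, as $m\to\infty$, the factor $(7.25)^n$ of \cite{RBG} is replaced by $1+\ln(n+1)/\delta^n$ when $\delta\geq5$. By \eqref{A:eqn}, it is replaced by $\delta/(\delta-1)\leq2$ for every $\delta\geq2$.

When $m$ is small compared with $\delta$, the order of magnitude itself changes. For a real number $\mu\geq1$ and an integer $\delta\geq1$, put $\lambda:=\log(2\delta)$ and
\begin{equation}\label{psi:eqn}
\psi(\mu,\delta):=\begin{cases}2^\mu,&\text{if }\mu<\lambda,\\[1mm]
\mu\delta\,\min\left\{1,\dfrac{\log(1+\mu/\lambda)}{\lambda}\right\},&\text{if }\mu\geq\lambda.\end{cases}
\end{equation}

\begin{main}[{\bf Order of growth in all ranges}]\label{C:teor}
Let $m\geq n\geq1$ and $\delta,D\geq1$ be integers, and let $\psi:=\psi(m/n,\delta)$. Then:
\begin{enumerate}
\item If $C$ is constructible, $\dim(C)\leq n$, $\deg_z(C)\leq D$, and $\CH$ is a list of $m$ constructible sets, each of Erzeugungsgrad at most $\delta$, then
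$\sharp(\scrZ(\CH,C))\leq\min\{2^m,\,D(45\psi)^n\}$.
\item $(\psi/12)^n\leq Z_K(n,m,\delta)\leq(45\psi)^n$.
\item If $\delta\geq2$, some $C$ and $\CH$ as in $i)$ satisfy $\sharp(\scrZ(\CH,C))\geq\min\{2^m,\,D(\psi/12)^n\}$.
\end{enumerate}
\end{main}

For instance, for $m=2n\lceil\lambda\rceil$ we get $Z_K(n,m,\delta)=\Theta(\delta)^n$, whereas the earlier bounds are $\Theta(\delta\lambda)^n$.

Finally, let $\scrH(V,\Omega)$ be the family of classifiers defined by a constructible set $V$ with parameters in $\Omega$ (see Section \ref{VC:sec}).

\begin{corol-main}[{\bf VC-dimension up to $O(\dim(\Omega))$}]\label{D:corol}
Let $n,\delta,D$ be positive integers. Put $\lambda:=\log(2\delta)$, $\tau:=\log(D)/(n\lambda)$ and
\[
B:=\log(D\delta^n)+n\log\Bigl((1+\tau)\min\{\lambda,\log(2+\tau)\}\Bigr).
\]
If $\dim(\Omega)\leq n$, $\deg_z(\Omega)\leq D$ and $\grad(V)\leq\delta$, then
\[
\dim_{VC}(\scrH(V,\Omega))\leq B+13n.
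\]
If $\delta\geq4$, some such family, with $\Omega$ closed, has VC-dimension at least $B-9n$.
\end{corol-main}

When $\log(D)=O(n\lambda)$, the bound is $\log(D\delta^n)+O(n)$, the logarithm of the B\'ezout number up to $O(n)$. For $\Omega=\A^n(K)$ it is $n\log(\delta)+13n$. In this last case the corollary of \cite{PS25} has an additional term $n\log(n\lambda)$, and \eqref{JS:eqn} leaves an additional term $n\log(\lambda)$.

We do not determine the exact leading coefficient for every fixed $n$ and $\delta$: the gap $\ln(n+1)$ in Theorem \ref{B:teor} remains. The numerical constants in the last two statements have not been optimized, and our examples of degree $D>1$ are reducible.

\section{Basic notions: degree, cells and Erzeugungsgrad}\label{basic:sec}

\subsection{Degrees according to \cite{Heintz83} and \cite{PS22}}

Throughout, $K$ is an algebraically closed field. A \emph{variety} is a Zariski closed subset of some $\A^N(K)$. Its degree is the sum of the degrees of all its irreducible components, and $\deg(\emptyset)=0$. The degree is sub-additive, and the zero set of a non-zero polynomial $f$ has degree at most $\deg(f)$.

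\begin{theorem}[{\bf B\'ezout's Inequality, \cite{Heintz83}}]
Any two varieties $X,W\subseteq\A^N(K)$ satisfy $\deg(X\cap W)\leq\deg(X)\deg(W)$.
\end{theorem}

We also use Krull's Theorem: if $X$ is irreducible, every component of the zero set in $X$ of $u$ polynomials has co-dimension at most $u$ in $X$.

For a constructible set $C$ with closure $\overline C$, we have $\dim(C)=\dim(\overline C)$, and we put $\deg_z(C):=\deg(\overline C)$. The degree $\deg_{\rm lci}(C)$ of \cite{PS22} is the least value of $\sum_j\deg(\overline{C_j})$ over the presentations of $C$ as a finite union of irreducible locally closed sets $C_j$. We have $\deg_z(C)\leq\deg_{\rm lci}(C)$, with equality when $C$ is closed.

\subsection{Cells and Erzeugungsgrad according to \cite{PS25}}

\begin{definition}[{\bf Patterns and cells}]
Let $\CH=(H_1,\ldots,H_m)$ be a list of constructible subsets of $\A^N(K)$, with repetitions allowed. The pattern of a point $x$ is $\sigma(x):=\{i\in[m]:x\in H_i\}$. For a constructible set $C$, we put $\scrP(\CH,C):=\{\sigma(x):x\in C\}$. The non-empty fibers of $\sigma$ in $C$ are the $\CH$-cells in $C$, and they form the set $\scrZ(\CH,C)$. The unions of cells form the Boolean algebra $\scrB(\CH,C)$.
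\end{definition}

Thus $\sharp(\scrZ(\CH,C))=\sharp(\scrP(\CH,C))=\log\sharp(\scrB(\CH,C))$. When each $H_i$ is the zero set of a polynomial, we speak of zero-patterns. We denote by $\deg_z(\scrB(\CH,C))$ the sum of the degrees of the distinct irreducible varieties that occur as components of closures of members of $\scrB(\CH,C)$.

\begin{definition}[{\bf Erzeugungsgrad}]
The Erzeugungsgrad $\grad(\CH)$ is the least value of $\sum_{W\in\CW}\deg(W)$ over the finite families $\CW$ of irreducible varieties such that every $H_i$ is a Boolean combination of members of $\CW$. A family attaining the minimum is called optimal. For a single set $H$ we write $\grad(H)$.
\end{definition}

This form of the definition is the one obtained in Section 3.1 of \cite{PS25}. A Boolean combination of varieties of degrees $d_1,\ldots,d_s$ has Erzeugungsgrad at most $d_1+\cdots+d_s$.

\section{Erzeugungsgrad: revisiting the combinatorial bounds of \cite{PS25}}\label{upper:sec}

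\subsection{Preparatory results}

Given a list $(\delta)=(\delta_1,\ldots,\delta_m)$ of positive integers and an integer $k\geq0$, we define
\[
F_k(\delta_1,\ldots,\delta_m):=\sup\frac{\sharp(\scrP(\CH,X))}{\deg(X)}\leq 2^m.
\]
The supremum is over all non-empty varieties $X$ of dimension at most $k$, in any affine space, and all lists $\CH$ with $\grad(H_i)\leq\delta_i$. It does not change if we only allow irreducible $X$, since the numerator is sub-additive and the denominator is additive over components. In particular $F_0=1$. Since $C\subseteq\overline C$, every constructible set $C$ of dimension at most $n$ satisfies
\begin{equation}\label{F:eqn}
\sharp(\scrZ(\CH,C))\leq\deg_z(C)\,F_n(\delta_1,\ldots,\delta_m).
\end{equation}

\begin{lemma}\label{key:lemma}
For all integers $k\geq1$ and $U\geq1$, we have
\[
U\cdot F_k(\delta_1,\ldots,\delta_m)\leq\sum_{u=0}^{U-1}(U-u)\binom mu+\sum_{i=1}^m\delta_i\,F_{k-1}(\delta_1,\ldots,\widehat{\delta_i},\ldots,\delta_m),
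\]
where the hat marks an omitted entry.
\end{lemma}

\begin{proof}
Let $X$ be irreducible of dimension at most $k$, and let $\grad(H_i)\leq\delta_i$. Choose an optimal family $\CW_i$ for $H_i$ and put
\[
Y_i:=\bigcup_{W\in\CW_i,\ X\not\subseteq W}X\cap W.
\]
This is a proper closed subset of $X$, so it is empty or has dimension at most $k-1$. By B\'ezout's Inequality, $\deg(Y_i)\leq\delta_i\deg(X)$. Each member of $\CW_i$ either contains $X\setminus Y_i$ or is disjoint from it, so the same is true of $H_i$. Define the \emph{generic pattern}
\[
\sigma_0:=\{i\in[m]: X\setminus Y_i\subseteq H_i\}.
\]
For $\sigma\subseteq[m]$, let $u(\sigma):=\sharp(\sigma\triangle\sigma_0)$, where $\triangle$ is the symmetric difference. We add up the inequalities
\[
U\leq\max\{U-u(\sigma),0\}+u(\sigma)
\]
over all $\sigma\in\scrP(\CH,X)$. At most $\binom mu$ patterns have $u(\sigma)=u$. Therefore
\[
U\cdot\sharp(\scrP(\CH,X))\leq\sum_{u=0}^{U-1}(U-u)\binom mu+\sum_{i=1}^m\sharp\{\sigma\in\scrP(\CH,X): i\in\sigma\triangle\sigma_0\}.
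\]

Fix $i$, and let $\CH^{(i)}$ be the list $\CH$ without $H_i$. If $x\in X$ and $i\in\sigma(x)\triangle\sigma_0$, then $x\in Y_i$. Moreover, a pattern $\sigma$ with $i\in\sigma\triangle\sigma_0$ is determined by $\sigma\setminus\{i\}$. Hence the $i$-th term of the last sum is at most
\[
\sharp(\scrP(\CH^{(i)},Y_i))\leq\delta_i\deg(X)\,F_{k-1}(\delta_1,\ldots,\widehat{\delta_i},\ldots,\delta_m).
\]
Dividing by $\deg(X)\geq1$ and taking the supremum gives the lemma.
\end{proof}

The choice $U=1$ gives a bound of the shape \eqref{PS:eqn}. We shall let $U$ depend on the dimension.

\subsection{Combinatorial bounds}

For $I\subseteq[m]$, let $w(I):=\int_0^1\prod_{i\in I}(1+t(\delta_i-1))\,dt$. Clearly $1\leq w(I)\leq\prod_{i\in I}\delta_i$.

\begin{lemma}\label{w:lemma}
For every $I\subseteq[m]$, we have $(\sharp(I)+1)\,w(I)=1+\sum_{i\in I}\delta_i\,w(I\setminus\{i\})$.
\end{lemma}

\begin{proof}
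Let $x_i(t):=1+t(\delta_i-1)$ and $p_I:=\prod_{i\in I}x_i$. Since $(t-1)x_i'=x_i-\delta_i$, we have
\[
\frac{d}{dt}\bigl((t-1)p_I\bigr)=(\sharp(I)+1)\,p_I-\sum_{i\in I}\delta_i\,p_{I\setminus\{i\}}.
\]
The integral of the left hand side over $[0,1]$ is $p_I(0)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A:teor}]
We prove by induction on $k$, for all degree lists at once, that $F_k(\delta_1,\ldots,\delta_m)\leq\sum_{\sharp(I)\leq k}w(I)$. Both sides are $1$ for $k=0$. For $k\geq1$, we apply Lemma \ref{key:lemma} with $U=k+1$, then the induction hypothesis, and then Lemma \ref{w:lemma}:
\begin{align*}
(k+1)F_k(\delta_1,\ldots,\delta_m)&\leq\sum_{\sharp(I)\leq k}\Bigl(k+1-\sharp(I)+\sum_{i\in I}\delta_i\,w(I\setminus\{i\})\Bigr)\\
&=\sum_{\sharp(I)\leq k}\Bigl(k-\sharp(I)+(\sharp(I)+1)\,w(I)\Bigr)\leq(k+1)\sum_{\sharp(I)\leq k}w(I).
\end{align*}
The last step uses $w(I)\geq1$. Together with \eqref{F:eqn}, this proves Claim $i)$. For equal degrees, note that $\int_0^1(1+t(\delta-1))^j\,dt=(1+\delta+\cdots+\delta^j)/(j+1)$.

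Now let $\CW=(W_1,\ldots,W_s)$ be an optimal family for $\CH$, and let $g:=\grad(\CH)$. For $0\leq r\leq s$, put
\[
E_k(r):=\sum_{I\subseteq[r],\ \sharp(I)\leq k}\ \prod_{i\in I}\deg(W_i).
\]
Split a set of $g$ elements into blocks of sizes $\deg(W_i)$. Then $E_n(s)$ counts the subsets of size at most $n$ that meet each block at most once, so $E_n(s)\leq\Phi_n(g)$. The $\CW$-cells refine the $\CH$-cells. Hence Claim $i)$, applied to $\CW$, gives Claim $ii)$.

For Claim $iii)$ we adapt the argument of \cite{JS,BPR,BP}. Write $W_S:=\bigcap_{i\in S}W_i$, with $W_\emptyset:=\A^N(K)$. For an irreducible variety $X$, let $T_r(X)$ be the sum of the degrees of the distinct irreducible components of the varieties $X\cap W_S$, $S\subseteq[r]$.

We check by induction on $r$ that $T_r(X)\leq\deg(X)E_k(r)$ whenever $\dim(X)\leq k$. The case $r=0$ is trivial. If $X\subseteq W_r$, then $T_r(X)=T_{r-1}(X)$. Otherwise, let $Y$ run over the components of $X\cap W_r$, all of dimension at most $k-1$. If $r\in S$, every component of $X\cap W_S$ is a component of some $Y\cap W_{S\setminus\{r\}}$. By B\'ezout's Inequality,
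\begin{align*}
T_r(X)&\leq T_{r-1}(X)+\sum_YT_{r-1}(Y)\\
&\leq\deg(X)\bigl(E_k(r-1)+\deg(W_r)E_{k-1}(r-1)\bigr)=\deg(X)E_k(r).
\end{align*}

Finally, take a presentation $C=\bigcup_jC_j$ attaining $\deg_{\rm lci}(C)$. Every member of $\scrB(\CH,C)$ is a finite union of $\CW$-cells in the sets $C_j$, and each such cell is open in some $\overline{C_j}\cap W_S$. So every component of its closure is a component of some $\overline{C_j}\cap W_S$. We conclude that
\[
\deg_z(\scrB(\CH,C))\leq\sum_jT_s(\overline{C_j})\leq\deg_{\rm lci}(C)\,\Phi_n(g).
\]
The points of a finite member of $\scrB(\CH,C)$ are its components, so their number obeys the same bound.
\end{proof}

\section{The leading term of the number of zero-patterns}\label{leading:sec}

\subsection{A finer upper bound for closed sets}

For closed sets, patterns can only grow when we pass to a subvariety. This allows us to replace the terms $1+\delta+\cdots+\delta^{j-1}$ of \eqref{A:eqn} by $j$.

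\begin{proposition}\label{closed:prop}
Let $\delta\geq5$, and let each of $H_1,\ldots,H_m\subseteq\A^N(K)$ be the set of common zeros of polynomials of degree at most $\delta$. For every constructible set $C\subseteq\A^N(K)$ of dimension $n$,
\[
\sharp(\scrZ(\CH,C))\leq\deg_z(C)\sum_{j=0}^n\binom mj\frac{\delta^j+j}{j+1}.
\]
\end{proposition}

\begin{proof}
Choose one point in each cell. As $K$ is infinite, some linear combination $f_i$ of the equations of $H_i$ is non-zero at all the chosen points outside $H_i$. Replacing $H_i$ by the zero set of $f_i$ preserves the patterns of the chosen points. So we may assume that each $H_i$ is the zero set of one polynomial of degree at most $\delta$. It then suffices to prove the bound for each irreducible component of $\overline C$.

For an irreducible variety $X$, put $\sigma_X:=\{i:X\subseteq H_i\}$ and $m_X:=m-\sharp(\sigma_X)$. For $\sigma\subseteq[m]$, put $H_\sigma:=\bigcap_{i\in\sigma}H_i$ and $u_X(\sigma):=\sharp(\sigma\setminus\sigma_X)$. Let $\scrP_j(X)$ be the set of those $\sigma$ such that $X\cap H_\sigma$ has an irreducible component $Y$ of co-dimension $j$ in $X$ with $\sigma_Y=\sigma$.

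If $x\in X$, $\sigma=\sigma(x)$ and $Y$ is a component of $X\cap H_\sigma$ through $x$, then $\sigma\subseteq\sigma_Y\subseteq\sigma(x)$. Hence
\begin{equation}\label{ranks:eqn}
\scrP(\CH,X)\subseteq\bigcup_{j=0}^{\dim(X)}\scrP_j(X).
\end{equation}
Every $\sigma\in\scrP_j(X)$ contains $\sigma_X$, and $u_X(\sigma)\geq j$ by Krull's Theorem. We call $\sigma$ \emph{simple} in $\scrP_j(X)$ if $u_X(\sigma)=j$. There are at most $\binom{m_X}j$ simple elements. Give them weight $1$, give the other elements weight $j+1$, and let $A_j(X)$ be the total weight of $\scrP_j(X)$.

\begin{claim}
For every irreducible $X$ and every $j\geq0$, we have $A_j(X)\leq\deg(X)\,\delta^j\binom{m_X}j$.
\end{claim}

\begin{proof-claim}
We use induction on $j$. The case $j=0$ holds because $\scrP_0(X)=\{\sigma_X\}$. Let $j\geq1$. We may assume $m_X\geq1$, since otherwise $\scrP_j(X)$ is empty. Consider the pairs $(i,X')$, where $i\notin\sigma_X$ and $X'$ is a component of $X\cap H_i$. Each such $X'$ has co-dimension $1$ in $X$, and the sum of $\deg(X')$ over all pairs is at most $m_X\delta\deg(X)$.

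Let $\sigma\in\scrP_j(X)$, with $Y$ as in the definition. For each $i\in\sigma\setminus\sigma_X$, choose a pair $(i,X')$ with $Y\subseteq X'$. Then $Y$ is a component of $X'\cap H_\sigma$, so $\sigma\in\scrP_{j-1}(X')$. We distribute $j$ times the weight of $\sigma$ equally among the $u_X(\sigma)$ chosen pairs. With $\theta:=(j+1)/(j+2)$, each of them receives from $\sigma$ the amount
\[
1\ \text{ if }u_X(\sigma)=j,\qquad j\ \text{ if }u_X(\sigma)=j+1,\qquad\text{at most }\theta j\ \text{ if }u_X(\sigma)\geq j+2.
\]

Fix a pair $(i,X')$, and put $v:=\sharp(\sigma_{X'}\setminus\sigma_X)\geq1$ and $\beta:=\binom{m_X-1}{j-1}$. Every $\sigma\in\scrP_{j-1}(X')$ satisfies $u_X(\sigma)=u_{X'}(\sigma)+v$. By induction, $A_{j-1}(X')\leq\deg(X')\delta^{j-1}\beta$. We show that the pair receives at most $\deg(X')\delta^{j-1}\beta$ in total.
\begin{itemize}
\item Case $v=1$. A simple element of $\scrP_{j-1}(X')$ sends at most $1$, and any other element sends at most $j$. The total is at most $A_{j-1}(X')$.
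\item Case $v\geq2$. A simple element of $\scrP_{j-1}(X')$ sends at most $j$. Any other element has $u_X(\sigma)\geq j+2$ and sends at most $\theta j$. The total is at most $\theta A_{j-1}(X')+(j-\theta)\beta$. This gives the desired bound, because
\[
j-\theta=(1-\theta)(j^2+j-1)\leq(1-\theta)\,5^{j-1}\leq(1-\theta)\deg(X')\,\delta^{j-1}.
\]
\end{itemize}
Adding over all pairs, we obtain $jA_j(X)\leq m_X\deg(X)\delta^j\beta=j\deg(X)\delta^j\binom{m_X}j$.
\end{proof-claim}

By the claim and the bound on the number of simple elements,
\[
(j+1)\,\sharp(\scrP_j(X))\leq A_j(X)+j\binom mj\leq\deg(X)(\delta^j+j)\binom mj.
\]
The proposition follows from \eqref{ranks:eqn}.
\end{proof}

\begin{remark}
The proposition fails for $n=2$ and $\delta\in\{2,3,4\}$. Take a $(\delta-1)$-regular graph on $[m]$, with $m$ even and large. Assign lines in general position in $\A^2(K)$ to its $m(\delta+1)/2$ vertices and edges. Let $H_i$ be the union of the $\delta$ lines assigned to $i$ and to the edges at $i$. For all but $O(m)$ pairs of lines, the pattern of the intersection point induces a subgraph whose two connected components identify the pair. This gives $\frac{(\delta+1)^2}4\binom m2-O(m)$ patterns, and $\frac{(\delta+1)^2}4>\frac{\delta^2+2}3$ for $1<\delta<5$. For $\delta=5$ the two coefficients agree, so $Z_K(2,m,5)\sim9\binom m2$.
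\end{remark}

\subsection{Lower bounds from roots of unity}

The proofs above suggest looking for hypersurfaces that meet $n+1$ at a time. Arrangements of hyperplanes with this property arise from finite subgroups of curves, and their duals are the classical examples for the orchard problem (cf. \cite{GT}, \cite{LS}). We borrow that idea and group the hyperplanes at random into $m$ products.

\begin{proposition}\label{orchard:prop}
Let $n\geq1$.
\begin{enumerate}
\item There is a constant $c_n$ such that $Z_K(n,m,\delta)\geq\left(1-c_n\frac{\delta^n}m\right)\frac{(m\delta)^n}{(n+1)!}$ for all $m,\delta\geq1$.
\item For fixed $\delta\geq2$ and $m\to\infty$, we have $Z_K(n,m,\delta)\geq\frac{\delta^n+n-\ln(n+1)-o(1)}{n+1}\binom mn$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $m\geq4n+2$, by enlarging $c_n$. Let $0<\theta\leq1$. Choose an integer $M$, invertible in $K$, with $m\delta/\theta\leq M<m\delta/\theta+2$. Let $G\subseteq K^*$ be the group of $M$-th roots of unity, which has order $M$. Let $\zeta:[m]\times[\delta]\to G$ be a uniformly random injection, viewed as a matrix with $m$ rows. For $a\in\A^n(K)$, define
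\[
P_a(T):=T^{n+1}+a_nT^n+\cdots+a_1T+(-1)^{n+1},\qquad f_i(a):=\prod_{r=1}^\delta P_a(\zeta_{i,r}).
\]
Each $f_i$ has degree $\delta$ in $a$. If $\eta_0,\ldots,\eta_n\in G$ have product $1$, then $\prod_k(T-\eta_k)=P_a(T)$ for some $a$. The zero-pattern of this point $a$ is the set of rows that contain some $\eta_k$.

A \emph{transversal} of $J\subseteq[m]$ is a choice $\gamma$ of one position in each row of $J$. We write $\zeta_\gamma$ for the product of the corresponding entries.

\smallskip
\emph{Patterns with $n+1$ elements.} Let $\sharp(J)=n+1$. Then $J$ is a zero-pattern as soon as $\zeta_\gamma=1$ for one of its $\delta^{n+1}$ transversals. There are $M^n$ tuples in $G^{n+1}$ with product $1$, and two given coordinates agree in at most $2M^{n-1}$ of them. Hence
\[
\Prob[\zeta_\gamma=1]\geq\frac1M\left(1-\frac{n(n+1)}M\right).
\]
If $\gamma\neq\gamma'$, choose a position in $\gamma\setminus\gamma'$ and a position in $\gamma'\setminus\gamma$. Condition on the other entries of $\gamma\cup\gamma'$, of which there are at most $2n$. The equations $\zeta_\gamma=\zeta_{\gamma'}=1$ determine the two chosen entries, so
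\[
\Prob[\zeta_\gamma=\zeta_{\gamma'}=1]\leq(M-2n-1)^{-2}\leq4M^{-2}.
\]
By Bonferroni's inequality,
\begin{equation}\label{bonf:eqn}
\Prob[J\text{ is a zero-pattern}]\geq\frac{\delta^{n+1}}M\left(1-\frac{n(n+1)+2\delta^{n+1}}M\right).
\end{equation}
Taking $\theta=1$ and adding over the $\binom m{n+1}$ sets $J$, we see that the expected number of zero-patterns satisfies the bound in Claim $i)$.

\smallskip
\emph{Patterns with $n$ elements.} Now fix $\delta$ and $\theta$, and let $\sharp(J)=n$. Then $J$ is a zero-pattern as soon as $\zeta_\gamma^{-1}$ lies outside the image of $\zeta$ for one of its $\delta^n$ transversals.

With probability $1-o(1)$, the $\delta^n$ elements $\zeta_\gamma^{-1}$ are pairwise distinct and differ from all entries of the rows in $J$. Indeed, each of the boundedly many possible coincidences is a monomial equation in which some entry has exponent $\pm1$ or $\pm2$. Conditioning on the other entries of these rows shows that it has probability at most $2/(M-n\delta)$.

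Given the rows in $J$, the remaining entries form a uniformly random subset of size $(m-n)\delta$ of the remaining $M-n\delta$ elements of $G$. This subset contains $\delta^n$ prescribed elements with probability at most
\[
\left(\frac{m\delta-n\delta}{M-n\delta}\right)^{\delta^n}\leq\theta^{\delta^n}.
\]
So $J$ is a zero-pattern with probability at least $1-\theta^{\delta^n}-o(1)$. Together with \eqref{bonf:eqn}, this shows that the expected number of zero-patterns is at least
\[
\left(\frac{\theta\delta^n}{n+1}+1-\theta^{\delta^n}-o(1)\right)\binom mn.
\]
Take $\theta:=1-\ln(n+1)/\delta^n\in(0,1)$. Then $\theta^{\delta^n}\leq1/(n+1)$, and Claim $ii)$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B:teor}]
The lower bounds are those of Proposition \ref{orchard:prop}. The upper bounds follow from Proposition \ref{closed:prop} with $C=\A^n(K)$, since the terms with $j<n$ contribute $O_n((m\delta)^{n-1})$.
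\end{proof}

\begin{remark}
The threshold $\delta^n$ in Theorem \ref{B:teor} has the right order. Suppose that $n$ is fixed, $m\to\infty$ and $m=o(\delta^n)$. Apply Lemma \ref{key:lemma} with $k=n$ and $U=n+2$, and bound $F_{n-1}$ as in \eqref{A:eqn}. This gives
\[
(n+2)\,Z_K(n,m,\delta)\leq O_n(m^{n+1})+(1+o(1))\frac{(m\delta)^n}{n!}=(1+o(1))\frac{(m\delta)^n}{n!},
\]
so the asymptotic formula no longer holds.
\end{remark}

\section{The number of cells for all values of the parameters}\label{all:sec}

In this section $\mu\geq1$, $\lambda=\log(2\delta)$ and $\psi=\psi(\mu,\delta)$. When $\mu\geq\lambda$, we put
\[
\ell:=\log(1+\mu/\lambda)\geq1,\qquad r:=\max\{1,\lambda/\ell\}.
\]
In that case $1\leq r\leq\lambda\leq\mu$ and $\psi=\mu\delta/r\geq\delta$.

\subsection{Upper bounds}

Let $F_k$ stand for $F_k(\delta,\ldots,\delta)$, with $m$ entries.

\begin{proposition}\label{rho:prop}
Let $m\geq n\geq1$ and $\mu:=m/n$. For every real number $\rho$ with $0<\rho\leq\mu/e$,
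\[
F_n\leq e^{2n}\left(\frac{\mu\delta}\rho+\Bigl(\frac{e\mu}\rho\Bigr)^{\rho}\right)^n.
\]
Moreover, $F_n\leq(45\psi)^n$.
\end{proposition}

\begin{proof}
Appending the empty set to a list does not change its number of patterns, so omitting an entry of the degree list does not increase $F_{k-1}$. Hence Lemma \ref{key:lemma} yields $F_k\leq\Phi_{U-1}(m)+(m\delta/U)F_{k-1}$. For $1\leq k\leq n$, we use it with
\[
U=U_k:=\lceil x_k\rceil,\qquad x_k:=\rho k^2/n\leq m.
\]

Put $\alpha:=e\mu/\rho\geq e^2$ and $t:=k/n$. For real $0<x\leq m$, we have
\[
(x/m)^x\sum_{u\leq x}\binom mu\leq(1+x/m)^m\leq e^x.
\]
Therefore
\[
\Phi_{U_k-1}(m)\leq(em/x_k)^{x_k}=(\alpha/t^2)^{\rho kt}\leq\alpha^{\rho k}.
\]
The last step holds because $t\ln(\alpha/t^2)$ has derivative $\ln(\alpha)-2-2\ln(t)\geq0$ on $(0,1]$. Since $m\delta/U_k\leq(\mu\delta/\rho)(n/k)^2$, we obtain
\[
F_k\leq\alpha^{\rho k}+\frac{\mu\delta}\rho\Bigl(\frac nk\Bigr)^2F_{k-1}.
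\]
We have $F_0=1$ and $\prod_{j=k+1}^n(n/j)^2\leq(n^n/n!)^2\leq e^{2n}$. Iterating, we conclude that
\[
F_n\leq e^{2n}\sum_{k=0}^n\alpha^{\rho k}\Bigl(\frac{\mu\delta}\rho\Bigr)^{n-k}\leq e^{2n}\Bigl(\alpha^\rho+\frac{\mu\delta}\rho\Bigr)^n.
\]

We turn to the second assertion. If $\mu<\lambda$, then $F_n\leq2^m=\psi^n$. If $\mu\geq\lambda$, take $\rho:=r/4\leq\mu/e$, so that $\mu\delta/\rho=4\psi$. There are two cases.
\begin{itemize}
\item If $r=1$, then $\alpha^\rho=(4e\mu)^{1/4}\leq2\mu\leq2\psi$.
\item If $r=\lambda/\ell$, then $\alpha=e\ell\cdot4(2^\ell-1)\leq4^\ell\cdot4^\ell$, so $\alpha^\rho\leq2^\lambda=2\delta\leq2\psi$.
\end{itemize}
In both cases $F_n\leq(6e^2\psi)^n\leq(45\psi)^n$.
\end{proof}

\subsection{Lower bounds from tilings of the cube}

We follow the usual device of multiplying univariate examples. We choose these examples so that translates of their sets of patterns fill the cube without overlapping. Subsets of $[q]$ are identified with vectors of $\F_2^q$.

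\begin{definition}[{\bf Tile, load}]
A tile is a system of representatives $\scrT\subseteq\F_2^q$ for the cosets of a linear subspace. Its load is the largest number of members of $\scrT$ that contain a given element of $[q]$.
\end{definition}

The cardinality of a tile is a power of $2$. The next construction is a variant of syndrome decoding for a direct sum of Hamming codes \cite{Hamming}.

\begin{lemma}\label{tile:lemma}
Let $q:=\lfloor\mu\rfloor$, and let $b\geq0$ be an integer with $2^b\leq\delta$. Then $\F_2^q$ contains a tile of load at most $2^b$ and cardinality at least $2^b\psi/(6\delta)$.
\end{lemma}

\begin{proof}
We begin with the construction.

\begin{claim}
Let $a\geq1$ and $c\geq0$ be integers with $\lceil1+c/a\rceil(2^a-1)\leq q$. Then $\F_2^q$ contains a tile of cardinality $2^{a+c}$ and load at most $2^c$.
\end{claim}

\begin{proof-claim}
Let $h:=\lceil1+c/a\rceil$. Partition $[a+c]$ into blocks $I_1,\ldots,I_h$ of size at most $a$, and enlarge each $I_j$ to a set $I_j'\subseteq[a+c]$ of size exactly $a$. Identify the pairs $(j,v)$, with $j\in[h]$ and $0\neq v\in\F_2^{I'_j}$, with distinct elements of $[q]$. For $s\in\F_2^{a+c}$, put
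\[
S_s:=\{(j,s|_{I'_j})\ :\ j\in[h],\ s|_{I'_j}\neq0\}\subseteq[q].
\]
Each pair $(j,v)$ lies in $S_s$ for exactly $2^c$ vectors $s$.

Let $L:\F_2^q\to\F_2^{a+c}$ be the linear map that sends the basis vector $(j,v)$ to the vector equal to $v$ on $I_j$ and to zero elsewhere, and sends the unused basis vectors to zero. Then $L(S_s)=s$ for all $s$. So the sets $S_s$ form a system of representatives for the cosets of $\ker(L)$.
\end{proof-claim}

Suppose first that $\mu<\lambda$, so that $\psi=2^\mu<2\delta$. The claim with $a=1$ and $c=\min\{b,q-1\}$ gives a tile of cardinality $\min\{2^{b+1},2^q\}\geq2^b\psi/(2\delta)$.

Suppose now that $\mu\geq\lambda$, and take $c=b$. Since $b+1\leq\lambda\leq\mu$, the value $a=1$ satisfies the hypothesis of the claim. Let $a$ be the largest value that does, and put $h':=\lceil1+b/(a+1)\rceil$. By maximality,
\[
h'(2^{a+1}-1)\geq q+1>\mu.
\]
As $h'\leq b+1\leq\lambda$, this implies $a+1>\ell$. Consequently $h'\leq2+\lambda/\ell\leq3r$. The same inequality now gives $2^a>\mu/(6r)=\psi/(6\delta)$, as required.
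\end{proof}

\begin{lemma}\label{realize:lemma}
Let $\scrT\subseteq\F_2^q$ be a tile of load at most $2^b$, let $m\geq nq$ and let $D\geq1$. There are polynomials $f_1,\ldots,f_m\in K[X_1,\ldots,X_n]$ of degree at most $2^b$, and a variety $C\subseteq\A^n(K)\times\A^m(K)$ of dimension $n$ and degree at most $D$, such that:
\begin{enumerate}
\item the $f_i$ have at least $\sharp(\scrT)^n$ zero-patterns;
\item the sets $H_i:=\{(x,y):f_i(x)=0\}\,\triangle\,\{(x,y):y_i=1\}$, $i\in[m]$, determine at least $\min\{2^m,D\,\sharp(\scrT)^n\}$ cells in $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose distinct elements $c_S\in K$, for $S\in\scrT$. For $i\in[q]$, put
\[
g_i(X):=\prod_{S\in\scrT,\ i\in S}(X-c_S).
\]
Then $\deg(g_i)\leq2^b$, and the zero-pattern of $(g_1,\ldots,g_q)$ at $c_S$ is $S$. Let $f_1,\ldots,f_m$ be the $nq$ polynomials $g_i(X_k)$, followed by $m-nq$ copies of the constant $1$. Their zero-patterns include all members of $\scrT^n\times\{0\}\subseteq\F_2^m$, which proves Claim $i)$.

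Let $\scrT$ represent the cosets of $E\subseteq\F_2^q$. Then $\scrT^n\times\{0\}$ represents the cosets of $E':=E^n\times\F_2^{m-nq}$. Its translates by the $2^m/\sharp(\scrT)^n$ vectors of $E'$ are therefore pairwise disjoint. Choose $\Theta\subseteq E'$ with $\min\{D,\sharp(E')\}$ elements, view it as a subset of $\{0,1\}^m\subseteq\A^m(K)$, and put $C:=\A^n(K)\times\Theta$. The pattern of $(x,y)\in C$ is the zero-pattern of $x$ translated by $y$. Claim $ii)$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{C:teor}]
The upper bounds follow from \eqref{F:eqn} and Proposition \ref{rho:prop}. For the lower bound in Claim $ii)$, take $b:=\lfloor\log\delta\rfloor$. For Claim $iii)$, take $b:=\lfloor\log(\delta-1)\rfloor$. In both cases $\delta/2\leq2^b\leq\delta$. So Lemma \ref{tile:lemma}, with $\mu=m/n$, gives a tile with at least $\psi/12$ elements, and we apply Lemma \ref{realize:lemma} to it. In the second case $\grad(H_i)\leq2^b+1\leq\delta$, as required.
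\end{proof}

\section{Vapnik-Chervonenkis dimension of constructible classifiers}\label{VC:sec}

We use the setting of \cite{PS25}. Let $V\subseteq\A^N(K)\times\A^p(K)$ and $\Omega\subseteq\A^N(K)$ be constructible. The family $\scrH(V,\Omega)$ consists of the characteristic functions of the sets $\{z\in\A^p(K):(a,z)\in V\}$, for $a\in\Omega$. It \emph{shatters} a set of $s$ points if it has $2^s$ distinct restrictions to that set. The supremum of such $s$ is $\dim_{VC}(\scrH(V,\Omega))$.

Given points $z_1,\ldots,z_s$, let $H_i:=\{a\in\A^N(K):(a,z_i)\in V\}$. As observed in \cite{PS25}, the restrictions of the classifiers to these points correspond bijectively to the cells of $(H_1,\ldots,H_s)$ in $\Omega$. Moreover $\grad(H_i)\leq\grad(V)$. To see this, intersect an optimal family for $V$ with $\A^N(K)\times\{z_i\}$ and use B\'ezout's Inequality. Thus Theorems \ref{A:teor} and \ref{C:teor} also bound the growth function of $\scrH(V,\Omega)$.

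\begin{proof}[Proof of Corollary \ref{D:corol}]
Put $\kappa:=\log(D)/n$ and $\mu_0:=\kappa+\lambda=(1+\tau)\lambda\geq1$, and let $\psi_0:=\psi(\mu_0,\delta)$. By \eqref{psi:eqn},
\[
B=n(\kappa+\log\psi_0).
\]
Since $\psi_0\geq\delta$, we have $B\geq n\mu_0-n$.

\smallskip
\emph{Upper bound.} Suppose that $s$ points are shattered, and put $\mu:=s/n$ and $t:=\mu/\mu_0$. If $t\leq1$, then $s\leq B+n$. If $t>1$, Theorem \ref{C:teor} gives
\begin{equation}\label{shatter:eqn}
2^\mu\leq45\cdot2^\kappa\,\psi(\mu,\delta).
\end{equation}
As $\psi(\mu,\delta)\leq\mu\delta$, we deduce that $2^{(t-1)\mu_0}\leq22.5\,t\mu_0$. This forces $t<10$, because for $t\geq10$ we have
\[
2^{(t-1)\mu_0}\geq2^{t-2}\,2^{\mu_0}\geq2^{t-2}\mu_0>22.5\,t\mu_0.
\]
Since $\log(1+tx)\leq t\log(1+x)$ for $t\geq1$ and $x\geq0$, we get $\psi(\mu,\delta)\leq t^2\psi_0\leq100\psi_0$. Now \eqref{shatter:eqn} yields $s\leq B+n\log(4500)\leq B+13n$.

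\smallskip
\emph{Lower bound.} Let $\delta\geq4$ and $b:=\lfloor\log(\delta-3)\rfloor$, so that $\delta/4\leq2^b\leq\delta-3$. Let $q:=\lfloor\mu_0\rfloor$. Lemma \ref{tile:lemma} gives a tile in $\F_2^q$ of load at most $2^b$ and cardinality $2^k\geq\psi_0/24$. Put
\[
m_1:=nk+\lfloor\log D\rfloor\geq B-n\log(24)-1\geq B-6n.
\]
If $m_1\geq nq$, we apply Lemma \ref{realize:lemma} to this tile, with $m:=m_1$. Otherwise, we apply it to the whole cube $\F_2^{b+1}$, which is a tile of load $2^b$, with
\[
m:=n(b+1)+\lfloor\log D\rfloor\geq n\mu_0-3n>m_1-3n.
\]
In both cases $m\geq B-9n$, and we obtain polynomials $f_1,\ldots,f_m$ and a variety $C$ in which the sets $H_i$ determine $2^m$ cells.

Let $\Omega:=C$. As input space, take the affine space of pairs $(f,z)$, where $f\in K[X_1,\ldots,X_n]$ has degree at most $2^b$ and $z\in\A^m(K)$. Define
\[
V:=\bigl\{((x,y),(f,z)):f(x)=0\bigr\}\ \triangle\ \bigl\{((x,y),(f,z)):y_1z_1+\cdots+y_mz_m=1\bigr\}.
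\]
Then $\grad(V)\leq(2^b+1)+2\leq\delta$. If $e_1,\ldots,e_m$ is the standard basis of $K^m$, the section of $V$ at $(f_i,e_i)$ is $H_i$. Hence these $m$ points are shattered.
\end{proof}

\end{document}
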